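\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Z}{\mathbb{Z}}

\title{Truth Without Atoms: the Propositional Fixed-Point Problem\\ Is Decidable for Four Truth Values\\ and Undecidable for Twenty-Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If every concept is compound, then a formula that spells a concept out has no atoms, and its truth value cannot be computed from the bottom up. When can such formulas be evaluated compositionally? For truth-functional connectives over finitely many values, each of which can be named, this is the propositional form of the fixed-point problem of Gupta and Belnap. Mart\'inez-Fern\'andez solved it for three values. I prove that, with at most four values, a valuation exists exactly when no single self-referring sentence is paradoxical. For every larger number of values this criterion fails. For every fixed number of values from twenty-four on, there is no effective criterion at all: given the truth tables of finitely many connectives, the existence of a valuation is $\Pi^0_1$-complete. Decidability for five to twenty-three values is left open.
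\end{abstract}

\section{Introduction}

I ask which connectives can interpret a language that has no atomic formulas. The question comes from Arisaka's gradual logic \cite{Ari}. That logic rests on the view that every concept has further concepts beneath it, and that we treat a concept as atomic only by ceasing to look, at a \emph{recognition cut-off}. It retains classical semantics by assigning values afresh in each domain of discourse.

Suppose that we ask for more, namely that the value of every compound be a function of the values of its immediate parts, all the way down. A formula is then an infinite tree without leaves. No induction is available for defining truth, and there may be no assignment of values that respects all the truth tables.

\medskip
\noindent\emph{Episode.} A draper keeps a glossary in which every quality of cloth is explained through other qualities. One entry says that a cloth is plain if it is not showy. Another says that it is showy if it is plain. He finds that he can classify no cloth. He therefore admits some verdicts besides yes and no, and redefines his connecting words for them. To test the new words, he checks that no single entry, explained in terms of itself, can leave him without a verdict. May he now trust every glossary written with these words? If he may not, is there a better test?

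\medskip
Call a finite set of truth values, with truth-functional connectives on it and a constant for each value, a \emph{scheme}. The atomless formulas of a scheme have a compositional valuation exactly when every system of mutually referring sentences has a solution (Proposition~\ref{prop:equiv}). Gupta and Belnap asked for a characterisation of the schemes in which self-reference always has a solution \cite{GB}. Mart\'inez-Fern\'andez put their problem in this propositional form and solved it for three values \cite{MF}. I know of no earlier solution for four values, or for an arbitrary finite number.

The results are as follows. All of them concern propositional schemes.
\begin{enumerate}
\item With at most four values, the draper's test is complete. If no one-sentence system is paradoxical, then no system is (Theorem~\ref{thm:four}).
\item Four is the exact limit. For every $k\ge5$ there is a $k$-valued scheme that passes his test and has a two-sentence paradox (Theorem~\ref{thm:five}).
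\item For every fixed $k\ge24$, no algorithm decides from the truth tables whether a $k$-valued scheme with finitely many connectives is free of paradox. The problem is $\Pi^0_1$-complete (Theorem~\ref{thm:main}).
\end{enumerate}
The third is the main result. It shows that the characterisation sought by Gupta and Belnap cannot be effective, even without quantifiers and with the set of truth values fixed.

\subsection{Structure of this work}
\begin{itemize}
\item Examples of languages without atoms (Section 2).
\item Formal semantics, the solution for four values, and the five-valued counterexample (Section 3).
\item Undecidability (Section 4).
\item Consequences for the size of paradoxes and for maximal schemes (Section 5).
\item Earlier work and prospects (Section 6).
\end{itemize}

\section{Languages Without Atoms: Logical Particulars}

\subsection{Cut-offs}
For each value $v$ we allow a unary connective $\kappa_v$ whose value is always $v$. The formula $\kappa_v(F)$ is compound, but its inner structure is disregarded. This is how a recognition cut-off appears in the present setting. In finite expressions I write the constant $v$ for it.

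\subsection{Negation and monotone connectives}
\begin{enumerate}
\item With classical negation there is no valuation, since the formula $\neg\neg\neg\cdots$ is its own negation. This is the Liar.
\item With classical $\wedge$ and $\vee$ alone there is a valuation, obtained as a least fixed point.
\item With the strong Kleene connectives there is again a least fixed point, and $\neg\neg\neg\cdots$ receives the third value \cite{Kri}.
\end{enumerate}
Monotonicity is not necessary \cite{GM}, and so the general question is not one about orders.

\subsection{Connectives that veto}
Let a value consist of a \emph{label} and a \emph{bit}. Consider a connective that passes on the label of its first argument. It either resets the bit to $0$ or inverts it, according to the labels of all its arguments. A sentence that is its own first argument can take exactly those labels at which the bit is reset. It makes a free choice, subject to a veto that depends on other sentences. On a longer loop of first arguments, one reset anywhere is enough for a solution. Both negative results are built from connectives of this kind.

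\section{Mathematical mappings: syntax and semantics}

Composition of maps is written by juxtaposition, so that $pm(u)=p(m(u))$. For a finite set $A$, put $\Omega=|A|!$. If $m:A\to A$, then $m^\Omega$ fixes every periodic point of $m$, and it sends each point onto the cycle that its orbit enters. A cycle is \emph{proper} if it has at least two points. A point $u$ is \emph{safe for} $m$ if $m^\Omega(u)$ is a fixed point of $m$.

\subsection{Development of semantics}

\begin{definition}[Scheme/Atomless formula/Valuation]
A \emph{scheme} is a finite non-empty set $A$ of values with a set $\Sigma$ of operations on $A$ of positive finite arity, its \emph{connectives}. An \emph{atomless formula} is an infinite ordered tree in which every node carries a connective or a cut-off $\kappa_v$, $v\in A$, and has the corresponding number of children. A \emph{valuation} is a map $V$ from atomless formulas to $A$ such that
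\[
V(f(F_1,\dots,F_m))=f(V(F_1),\dots,V(F_m))
\]
for every connective or cut-off $f$.
\end{definition}

\begin{definition}[Stipulation/Paradox/Liar]
A \emph{term} is a finite expression built from names, constants for the elements of $A$, and connectives. The operations defined by terms are the \emph{polynomials}. The unary polynomials form a monoid $M$.

A \emph{stipulation} has a set of names and one equation $x=T_x$ for each name $x$, where $T_x$ is a term in those names. A \emph{paradox} is a finite stipulation with no solution in $A$. Its \emph{size} is its number of equations. A scheme is \emph{coherent} if it has no paradox. A \emph{liar} is a member of $M$ without a fixed point; liars correspond to paradoxes of size one.
\end{definition}

A stipulation is \emph{flat} if each right-hand side is a constant or a connective applied to names. To prove coherence, it suffices to solve finite flat stipulations. Indeed, we may give every proper subterm a name, remove an equation $x=y$ between distinct names by substitution, and replace an equation $x=x$ by $x=v$ for any constant $v$.

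\begin{proposition}[Valuations and stipulations]\label{prop:equiv}
The following are equivalent: (i) a valuation exists; (ii) the scheme is coherent; (iii) every stipulation, finite or infinite, has a solution.
\end{proposition}
\begin{proof}
Assume (i), and take a finite flat stipulation. Rewrite each $x=v$ as $x=\kappa_v(x)$. Unfolding the equations turns each name into an atomless formula, and the values of these formulas are a solution. Thus (ii) holds.

Assume (ii). Any finitely many equations of a stipulation can be satisfied together, since the other names occurring in them may be set to constants. Compactness of a product of copies of $A$ gives (iii).

Assume (iii). Take the atomless formulas as names and the clauses for $V$ as equations. A solution is a valuation.
\end{proof}

Condition (iii) is the Gupta--Belnap fixed-point property in the form studied in \cite{MF}.

\begin{lemma}[Adding values]\label{lem:pad}
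Let $A\subseteq B$ be finite sets, and let $\rho:B\to A$ be the identity on $A$. Extend each connective to $B$ by first applying $\rho$ to its arguments. For every $n$, the extended scheme has a paradox of size $n$ if and only if the original scheme has one.
\end{lemma}
\begin{proof}
If a stipulation with constants in $A$ has a solution in $B$, then applying $\rho$ gives a solution in $A$.

Conversely, take a stipulation over $B$, apply $\rho$ to its constants, and suppose that the result has a solution in $A$. Some names lead, through zero or more equations $x=y$, to an original equation $y=v$ with $v$ a constant. Give these names the value $v$ and leave the others unchanged. No $\rho$-image has changed, so we have a solution of the original stipulation.
\end{proof}

\subsection{Study on the semantics}

A coherent scheme has no liar. We determine the numbers of values for which the converse holds. The steps are:
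\begin{enumerate}
\item to reduce solving a stipulation to choosing safe starting points;
\item to find such points when there are four values;
\item to give a five-valued scheme for which the converse fails.
\end{enumerate}

\subsubsection{Elimination of names}

\begin{lemma}[Elimination]\label{lem:elim}
For each stipulation $x_i=F_i(x_1,\dots,x_n)$, $1\le i\le n$, there are polynomials $g_i(t,\omega_1,\dots,\omega_n)$ with the following property. If some $\omega\in A^n$ has $\omega_i$ safe for $g_i(\cdot,\omega)$ for every $i$, then the stipulation has a solution.
\end{lemma}
\begin{proof}
We allow the $F_i$ to contain a tuple $y$ of parameters. By induction on $n$ we construct polynomials $g_i(t,\omega,y)$ and $X_i(\omega,y)$ such that $X(\omega,y)$ is a solution whenever each $\omega_i$ is safe for $g_i(\cdot,\omega,y)$. There is nothing to do for $n=0$.

Write $x'=(x_1,\dots,x_{n-1})$, and define the polynomial
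\begin{equation}\label{eq:S}
S(x',\omega_n,y)=F_n(x',\cdot\,,y)^\Omega(\omega_n).
\end{equation}
Substitute $S$ for $x_n$ in the first $n-1$ equations. The induction hypothesis, with parameters $(\omega_n,y)$, gives $g_1,\dots,g_{n-1}$ and $X'=(X_1,\dots,X_{n-1})$. Put $g_n=F_n(X',t,y)$ and $X_n=S(X',\omega_n,y)$. Safety of $\omega_1,\dots,\omega_{n-1}$ gives the first $n-1$ equations, and safety of $\omega_n$ gives the last.
\end{proof}

\begin{lemma}[Selection]\label{lem:select}
Suppose that there are $h\in M$ and $u\in A$ such that $h(m(u))$ is safe for $m$, for every $m\in M$. Then the scheme is coherent. In particular, it is coherent if one point is safe for every member of $M$.
\end{lemma}
\begin{proof}
In \eqref{eq:S}, with no parameters, replace $\omega_n$ by $h(F_n(x',u))$. For each value of $x'$ the map $F_n(x',\cdot)$ belongs to $M$, so the resulting polynomial solves the last equation. Substitute it in the other equations and use induction on $n$. For the final assertion take $h$ constant.
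\end{proof}

\subsubsection{With four values, every incoherent scheme has a liar}

Let $A=\{1,2,3,4\}$. I write $[m(1),m(2),m(3),m(4)]$ for a map $m$, and use round brackets for cycles. We begin with the case in which the starting points have to be chosen jointly.

\begin{lemma}[Two pairs]\label{lem:pairs}
Let $P=\{1,2\}$ and $Q=\{3,4\}$. Suppose that there is no liar, and that every $m\in M$ with a proper cycle exchanges the points of one of these pairs and maps the other pair into itself. Then the scheme is coherent.
\end{lemma}
\begin{proof}
Call such an $m$ a $P$-flip or a $Q$-flip, according to the pair exchanged. No map is both. The points of $P$ are safe for every member of $M$ except the $P$-flips, and likewise for $Q$. By Lemma~\ref{lem:select} we may assume that both kinds occur.

A $P$-flip and a $Q$-flip cannot both be permutations, since $(1\,2)(3\,4)$ would be a liar. By symmetry, assume that $p=[2,1,3,3]\in M$. If some $Q$-flip $q$ is constant on $P$, name the points of $P$ so that $q=[1,1,4,3]$, and put $r=p^2q=[1,1,3,3]$. Otherwise put $r=p^2=[1,2,3,3]$.

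Take a finite stipulation and its polynomials $g_i$ from Lemma~\ref{lem:elim}. Order $\{1,3\}^n$ coordinatewise, with $1<3$. I claim that
\begin{equation}\label{eq:mono}
\text{if $\omega\le\omega'$ and $g_i(\cdot,\omega)$ is a $P$-flip, then $g_i(\cdot,\omega')$ is not a $Q$-flip.}
\end{equation}
Suppose otherwise. Let $\pi(t)$ have $j$-th coordinate $\omega_j$ if $\omega_j=\omega'_j$, and $r(t)$ if not. Then $\pi(1)=\omega$ and $\pi(3)=\pi(4)=\omega'$. The unary polynomial $m(t)=g_i(t,\pi(t))$ therefore satisfies $m(1)=2$, $m(3)=4$ and $m(4)=3$. As it is not a liar, $m(2)=2$. So $m$ is a $Q$-flip that is constant on $P$, and hence $r$ was chosen with $r(2)=1$. But then $\pi(2)=\omega$ and $m(2)=1$, a contradiction.

Define $\Phi:\{1,3\}^n\to\{1,3\}^n$ by setting $\Phi(\omega)_i=3$ exactly when $g_i(\cdot,\omega^\circ)$ is a $P$-flip for some $\omega^\circ\le\omega$. This map is monotone, so it has a fixed point $\omega$. If $\omega_i=1$, then $g_i(\cdot,\omega)$ is not a $P$-flip. If $\omega_i=3$, then it is not a $Q$-flip, by \eqref{eq:mono}. Every $\omega_i$ is thus safe, and Lemma~\ref{lem:elim} gives a solution.
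\end{proof}

\begin{theorem}[Four values]\label{thm:four}
A scheme with at most four values is coherent if and only if it has no liar. For such schemes with finitely many connectives, coherence is decidable from the truth tables.
\end{theorem}
\begin{proof}
The second assertion follows from the first: we compute $M$ by closing the identity and the constant maps under the connectives, inside the finite set $A^A$. For the first, by Lemma~\ref{lem:pad} we may take $A=\{1,2,3,4\}$. Assume that there is no liar. A member of $M$ with a proper cycle then has at least three periodic points.

\medskip\noindent\emph{Case 1: some $p\in M$ has a cycle of length three.}
Say $p=(1\,2\,3)$. I show that $4$ is safe for every $m\in M$, so that Lemma~\ref{lem:select} applies. Suppose that $4$ is not safe for $m$.

If $4$ is not periodic, then $m^\Omega$ fixes $1,2,3$ and moves $4$, so $pm^\Omega$ is a liar. If $4$ is periodic, then $m(u)=4$ for some $u\ne4$. None of the three maps $m$, $pm$, $p^2m$ fixes $4$ or $u$. Each of the two remaining points is fixed by at most one of them. So one of them is a liar.

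From now on we assume that every proper cycle has length two. Each member of $M$ has at most one such cycle.

\medskip\noindent\emph{Case 2: some $p\in M$ has exactly one safe point.}
After renaming, $p=[2,1,3,1]$. Put $e=p^2=[1,2,3,2]$, so that $pe=p$. For every $m\in M$,
\begin{equation}\label{eq:fact}
m(3)\ne3\quad\text{implies}\quad em(1)=em(2)\in\{1,2\}.
\end{equation}
Indeed, $em$ and $pem$ then take values in $\{1,2,3\}$ and move $3$. So there are $u,u'\in\{1,2\}$ with $em(u)=u$ and $em(u')=p(u')$. Necessarily $u'\ne u$ and $p(u')=u$, which proves \eqref{eq:fact}.

I show that $e(m(3))$ is safe for every $m$, so that Lemma~\ref{lem:select} applies again. This is clear if $m(3)=3$ or if $m$ has no proper cycle, so assume neither. If $3$ were not periodic, then $m^\Omega$ would move $3$ and fix $1$ and $2$, contrary to \eqref{eq:fact}. Hence $3$ lies on the proper cycle. By \eqref{eq:fact}, neither $m(1)$ nor $m(2)$ is $3$. So $m$ exchanges $3$ and $4$, and $e(m(3))=2$. Now $m$ fixes $1$ or $2$. If it fixes $1$, then \eqref{eq:fact} gives $m(2)=1$. Either way $2$ is safe.

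\medskip\noindent\emph{Case 3: neither of the above.}
Every member of $M$ with a proper cycle now exchanges a pair and maps the complementary pair into itself. Call it a flip. A point that lies in no exchanged pair is safe for every member of $M$. So we may assume that the exchanged pairs cover $A$.

Suppose that two distinct exchanged pairs meet. Say $p$ exchanges $\{1,2\}$ and $r$ exchanges $\{1,3\}$. Then
\[
pr(1)\in\{3,4\},\qquad pr(2)\in\{1,3,4\},\qquad pr(3)=2 .
\]
Hence $pr(4)=4$, which forces $r(4)=4=p(4)$. This shows in general that two flips whose pairs share exactly one point both fix the point outside these pairs.

Take a flip $q$ whose pair contains $4$. If the pair is $\{1,4\}$, the observation shows that $p$ fixes $3$ and $r$ fixes $2$. Then $pr=(1\,2)(1\,3)$ is a cycle of length three, which was excluded. If the pair is $\{2,4\}$, the observation gives $p=(1\,2)$. Then $pqp$ exchanges $\{1,4\}$, which is the case just treated. The pair $\{3,4\}$ is symmetric.

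So there are exactly two exchanged pairs, and they are complementary. Lemma~\ref{lem:pairs} concludes the proof.
\end{proof}

\subsubsection{With five values, there is a paradox without a liar}

\begin{theorem}[Five values]\label{thm:five}
For every $k\ge5$, there is a $k$-valued scheme with two binary connectives that has no liar and has a paradox of size two.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:pad} it suffices to treat $k=5$. Let $A=\{a_0,a_1,b_0,b_1,c\}$, and let the label map $\lambda:A\to\{a,b,c\}$ erase subscripts. The connectives depend on their second argument only through its label:
\[
\begin{array}{c|ccc}
f(x,y)&\lambda y=a&\lambda y=b&\lambda y=c\\\hline
x=a_i&a_{1-i}&a_0&a_0\\
x=b_i&b_0&b_0&b_{1-i}\\
x=c&b_0&b_0&b_0
\end{array}
\qquad
\begin{array}{c|ccc}
g(x,y)&\lambda y=a&\lambda y=b&\lambda y=c\\\hline
x=a_i&a_0&a_{1-i}&a_0\\
x=b_i&b_{1-i}&b_{1-i}&b_0\\
x=c&b_0&c&c
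\end{array}
\]
The stipulation $x=f(x,y)$, $y=g(y,x)$ is a paradox. Its first equation excludes $x=c$. If $\lambda x=a$, the second forces $\lambda y=a$, and the first fails. If $\lambda x=b$, the second forces $y=c$, and the first fails again.

Now let $T(t)$ be a unary term. The label of $T(t)$ depends only on $\lambda t$. Record this dependence as a triple, listing the results at $a,b,c$. The triple is one of
\begin{equation}\label{eq:triples}
(a,b,c),\quad(a,b,b),\quad(b,c,c),\quad(a,a,a),\quad(b,b,b),\quad(c,c,c).
\end{equation}
To see this by induction, note that $f$ replaces every $c$ in the triple of its first argument by $b$. The connective $g$ does so at the positions where its second argument has $a$, that is, nowhere, everywhere, or at the first position only. All these operations preserve the list.

Follow first arguments from the root of $T$ to a leaf. If the leaf is a constant, then $T(t)$ depends only on $\lambda t$. Every triple in \eqref{eq:triples} fixes some label. For $u$ with that label we get $T(T(u))=T(u)$, so $T$ has a fixed point.

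If the leaf is $t$, then $T(t)$ arises from $t$ by a sequence of steps $u\mapsto f(u,T'(t))$ or $u\mapsto g(u,T'(t))$. For $t\in\{a_0,a_1\}$, each step either exchanges $a_0,a_1$ or sends both to $a_0$, and which it does is independent of $t$. If some step does the latter, then $T$ is constant on this pair and has a fixed point in it. The same holds for $\{b_0,b_1\}$.

It remains that every step exchanges the $a$-pair when $\lambda t=a$ and the $b$-pair when $\lambda t=b$. For an $f$-step, the triple of $T'$ would have to begin with $a,c$, and there is no such triple. For a $g$-step, it must have first entry $b$ and second entry different from $c$, so it is $(b,b,b)$. Then every step fixes $c$, and $T(c)=c$.
\end{proof}

\section{Undecidability}

We first translate coherence into the existence of equilibria in certain games. We then design games whose players make claims about how the game is wired. An odd cycle of players obstructs equilibrium unless one of its claims can be refuted. Finally, we choose claims that can all be true on an odd cycle only if the cycle records a halting computation.

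\subsection{From games to schemes}

Let $L$ be a finite set of labels. A \emph{rule} is a relation $R\subseteq L\times L^m$. A \emph{game} over a set $\mathcal R$ of rules has finitely many players. Each player has a rule from $\mathcal R$ and a list of $m$ \emph{arguments}, each of which is a player or a fixed label. Arguments may repeat and may include the player itself. An \emph{equilibrium} assigns labels to the players so that each player's rule holds of its own label and the labels of its arguments.

On $A=L\times\Z_2$, with $\lambda$ the first projection, define
\[
f_R((\ell,i),y_1,\dots,y_m)=
\begin{cases}
(\ell,0)&\text{if }R(\ell,\lambda y_1,\dots,\lambda y_m),\\
(\ell,i+1)&\text{otherwise.}
\end{cases}
\]

\begin{lemma}[Games]\label{lem:games}
The scheme with connectives $f_R$, $R\in\mathcal R$, is coherent if and only if every game over $\mathcal R$ has an equilibrium.
\end{lemma}
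\begin{proof}
Given a game, stipulate $x=f_R(x,y_1,\dots,y_m)$ for each player $x$ with rule $R$ and arguments $y_j$. Here a fixed label $\ell$ is read as $(\ell,0)$. The labels in any solution form an equilibrium.

Conversely, take a finite flat stipulation. For an equation $x=f_R(x^-,y_1,\dots,y_m)$, draw an arrow from $x$ to $x^-$. Following arrows, each name reaches either a cycle or a name that is equated to a constant. Make one player for each cycle. Associate with each name the player of the cycle, or the label of the constant, that it reaches. On each cycle select one name. Give the player the rule of that name's equation, and as arguments the associates of its $y_1,\dots,y_m$.

Take an equilibrium, and give each name the label of its associate. All equations then hold in the label coordinate. Give the selected names the bit $0$. Their equations hold whatever the other bits are. The remaining arrows form no cycle, so the remaining equations determine the other bits in turn.
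\end{proof}

\subsection{Claims and their refutation}

From now on
\[
L=\Z_2\times\Z_3\times\{1,2\},
\]
so that $|A|=24$. The coordinates of a label are its \emph{parity} $z$, its \emph{colour} $c$ and its \emph{mode} $\mu$. Under an assignment we write $z(u),c(u),\mu(u)$ for any argument $u$, whether it is a player or a fixed label.

\begin{definition}[Role]
A \emph{role} has a \emph{weight} $w\in\{0,1,2\}$, argument places $p_1,\dots,p_K$, $q_1,\dots,q_K$ for some $K\ge2$, and a finite set of \emph{claims}. A \emph{step claim} is a triple $(u,v,j)$, and a \emph{link claim} is a pair $(u,v)$, where $u,v$ are argument places and $j\in\{1,2\}$. Roles of weight $0$, $1$ and $2$ are called \emph{starters}, \emph{fillers} and \emph{headers}. Every starter and every header must have the step claim $(p_1,p_2,1)$.
\end{definition}

When a player $x$ has a role, we use the same words for $x$, and read its claims with the actual arguments in the argument places. Its \emph{successor} $s(x)$ is its argument $p_1$, and its \emph{link} $n(x)$ is its argument $q_1$. Whether a claim is \emph{true} depends only on the game. Whether it is \emph{refuted} depends on an assignment:
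\[
\begin{array}{l|l|l}
\text{claim}&\text{true if}&\text{refuted if}\\\hline
(u,v,j)&u\text{ is a player},\ w(u)=j,\ s(u)=v&\mu(u)=1\text{ and }c(u)\ne c(v)+j\\
(u,v)&u\text{ is a header},\ n(u)=v&\mu(u)=2\text{ and }c(u)=c(v)+1
\end{array}
\]
The rule of the role requires the following of its player $x$.
\begin{itemize}
\item[(R1)] If $\mu(x)=1$, then $c(x)=c(s(x))+w(x)$.
\item[(R2)] If $\mu(x)=2$ and $x$ is a header, then $c(x)\ne c(n(x))+1$.
\item[(R3)] Some claim of $x$ is refuted, or $z(x)=z(s(x))+\varepsilon(x)$. Here $\varepsilon(x)=1$ for a starter, and $\varepsilon(x)=0$ otherwise.
\end{itemize}
These conditions involve only the labels of $x$ and its arguments, so they do define a rule. An \emph{odd cycle} of a game is a cycle of $s$ that contains an odd number of starters.

\begin{lemma}[True claims]\label{lem:true}
If all claims of the players on some odd cycle are true, then the game has no equilibrium.
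\end{lemma}
\begin{proof}
By (R1) and (R2), no true claim is refuted in an equilibrium. So the parity equation in (R3) would hold all around the cycle. Summing these equations gives $0=1$ in $\Z_2$.
\end{proof}

Let $S$ be an odd cycle. A false claim of a player on $S$ is \emph{exposed} if it is either a step claim $(u,v,j)$ with $u\in S$, or a link claim $(u,v)$ with $u$ a header on $S$ and $v$ a filler on $S$.

\begin{lemma}[Exposed claims]\label{lem:exposed}
If every odd cycle has an exposed claim, then the game has an equilibrium.
\end{lemma}
\begin{proof}
\emph{Choice of claims.} On each odd cycle $S$ we choose an exposed claim of one of three kinds:
\begin{itemize}
\item[(a)] a step claim $(u,v,j)$ where $s(u)$ is not a header;
\item[(b)] a step claim $(u,v,j)$ where $u$ is a filler, $s(u)$ is a header, and $s^2(u)$ is not a header;
\item[(c)] a link claim $(u,v)$.
\end{itemize}
If every header on $S$ is preceded on $S$ by a filler, then any exposed claim is of one of these kinds. Otherwise some non-filler on $S$ is followed by a run of headers. The run ends, because $S$ contains a starter. Let $u$ be its last header. The predecessor of $u$ on $S$ is not a filler, so it claims that $u$ has weight $1$. That claim is exposed and of kind (a).

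\emph{Modes and groups.} Give mode $1$ to $u$ in case (a), and to $u$ and $s(u)$ in case (b). Give mode $2$ to all other players. On each odd cycle form one \emph{group}, whose colours are tied together as follows.
\begin{itemize}
\item[(a)] The group is $\{u,s(u)\}$, with $c(u)=c(s(u))+w(u)$. If $s(u)=u$, then $u$ is a starter and the equation holds automatically.
\item[(b)] The group is $\{u,s(u),s^2(u)\}$, with $c(u)=c(s(u))+1$ and $c(s(u))=c(s^2(u))+2$. These three players are distinct, since $S$ contains a starter.
\item[(c)] The group is $\{u,v\}$, with $c(u)=c(v)+1$.
\end{itemize}
Every other player is a group by itself. Each group has one free parameter in $\Z_3$, and each of its colours is that parameter plus a constant. All instances of (R1) now hold, and the chosen link claims are refuted.

\emph{Colours.} We still need (R2), and the refutation of the chosen step claims. This imposes at most one requirement for each group:
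\begin{itemize}
\item in cases (a) and (b), that $c(u)\ne c(v)+j$, since these groups contain no header in mode $2$;
\item in case (c), and for a singleton header $u$, that $c(u)\ne c(n(u))+1$.
\end{itemize}
A requirement whose two sides lie in the same group holds automatically. For the first form there are three possibilities. If $v=u$, we use $j\ne0$. If $v=s(u)$, then $j\ne w(u)$, because the claim is false. If $v=s^2(u)$ in case (b), then $c(u)=c(v)$, and again $j\ne0$. For the second form, the only possibility is $n(u)=u$, because in case (c) the falsity of the claim gives $n(u)\ne v$.

Each remaining requirement involves one or two parameters. Once the other parameter, if any, is fixed, it excludes one value of either. Given any $N\ge1$ groups, at most $N$ requirements involve only these groups. So one of the groups is involved in at most two of them. Remove that group, choose the other parameters by induction, and give it a value in $\Z_3$ that is not excluded. Thus all the requirements can be met.

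\emph{Parities.} Each odd cycle now has a player with a refuted claim. Give one such player parity $0$. On every other cycle give any one player parity $0$. Determine the parities of all remaining players by $z(x)=z(s(x))+\varepsilon(x)$. This is well defined, since following $s$ leads to one of the players just chosen or to a fixed label. On a cycle with an even number of starters, the equation also holds at the chosen player. So (R3) holds everywhere.
\end{proof}

\subsection{Recording a computation}

A \emph{recurrence} consists of an integer $H\ge2$, an initial symbol $\sigma_0\in\{1,\dots,H-1\}$, and maps
\[
F:\{1,\dots,H-1\}^2\to\{1,\dots,H\},\qquad G:\{1,\dots,H-1\}^2\to\{0,1\}.
\]
Its run starts with $j_0=0$ and continues, as long as $\sigma_i\ne H$, by
\[
\sigma_{i+1}=F(\sigma_i,\sigma_{j_i}),\qquad j_{i+1}=j_i+G(\sigma_i,\sigma_{j_i}).
\]
Note that $j_i\le i$. The recurrence \emph{halts} if it reaches $H$.

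\begin{lemma}\label{lem:halt}
The halting problem for recurrences is $\Sigma^0_1$-complete.
\end{lemma}
\begin{proof}
A queue machine has finitely many states and a queue of letters. In each non-halting state it either appends a specified letter and enters a specified state, or removes the first letter and enters a state depending on that letter. It waits forever if there is no letter to remove. These machines simulate Turing machines, so halting from the empty queue is $\Sigma^0_1$-complete; cf.\ the single-register machines of \cite{SS}.

Take as symbols the pairs (state, letter or blank), and identify all pairs with a halting state with $H$. Start with the initial state, which we may assume non-halting, and a blank. We maintain that $\sigma_i$ holds the current state, and that the non-blank letters in $\sigma_{j_i},\dots,\sigma_i$ form the queue. For an appending state, let $G=0$ and let $F$ give the new state and the appended letter. For a removing state, let $G=1$ and let $F$ give a blank. In this case the state is updated if $\sigma_{j_i}$ carries a letter, and is unchanged otherwise.
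\end{proof}

Define words over $\{1,2\}$ by $W(\sigma)=1^\sigma2$ for $1\le\sigma<H$, and $W(H)=1^H$. They all begin with $1$, and none is a prefix of another. Say that a role \emph{spells} $d_1\cdots d_m$ \emph{along} $p$ if it has the step claims $(p_i,p_{i+1},d_i)$ for $1\le i\le m$, and likewise along $q$.

The recurrence determines the following finite set of roles, with $K=2H+3$.
\begin{itemize}
\item The \emph{filler} has no claims.
\item The \emph{starter} spells $1\,2\,W(\sigma_0)$ along $p$, and has the link claim $(p_2,p_3)$.
\item For $\sigma,\tau<H$, the \emph{header} $[\sigma,\tau]$ spells $W(\sigma)\,W(F(\sigma,\tau))$ along $p$ and $W(\tau)$ along $q$. It has the link claim $(p_{\sigma+1},q_1)$ if $G(\sigma,\tau)=0$, and $(p_{\sigma+1},q_{\tau+2})$ if $G(\sigma,\tau)=1$.
\item The \emph{final header} spells $W(H)$ along $p$.
\end{itemize}

\begin{lemma}[Halting gives a paradox]\label{lem:sound}
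If the recurrence halts, then some game with these roles has no equilibrium.
\end{lemma}
\begin{proof}
Let $\sigma_N=H$. Arrange players in a single cycle of $s$, in the order
\[
\text{starter},\ \text{filler},\ y_0,\ \sigma_0\text{ fillers},\ y_1,\ \sigma_1\text{ fillers},\ \dots,\ y_N,\ H\text{ fillers}.
\]
Give $y_i$ the role $[\sigma_i,\sigma_{j_i}]$ for $i<N$, and make $y_N$ the final header. For every player $x$, let $p_m=s^m(x)$. For $y_i$, let $q_m=s^m(y_{j_i})$. For the other players, let the $q_m$ be any players.

The step claims are true by construction. The link claims are true because $n(y_i)=s(y_{j_i})$, and because the argument $q_{\tau+2}$ of $y_i$, where $i<N$ and $\tau=\sigma_{j_i}$, is $s(y_{j_i+1})$. The cycle has one starter, so Lemma~\ref{lem:true} applies.
\end{proof}

\begin{lemma}[Only halting gives a paradox]\label{lem:complete}
If some game with these roles has an odd cycle without an exposed claim, then the recurrence halts.
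\end{lemma}
\begin{proof}
Let $S$ be such a cycle. Say that $y\in S$ is \emph{followed by} $d_1\cdots d_m$ if $w(s^i(y))=d_i$ for $1\le i\le m$. Suppose that a player on $S$ spells a word along a list whose first entry is $s(y)$, with $y\in S$. By induction along the list, each of these step claims has its first entry on $S$, and is therefore true. So $y$ is followed by the word, and the entries that occur in these claims are $s(y),s^2(y),\dots$.

Assume that the recurrence never halts, and let $x$ be a starter on $S$. Put $y_0=s^2(x)$ and $y_{i+1}=s^{\sigma_i+1}(y_i)$. I show for every $i$ that
\begin{equation}\label{eq:inv}
y_i\text{ is a header},\qquad y_i\text{ is followed by }W(\sigma_i),\qquad n(y_i)=s(y_{j_i}).
\end{equation}
For $i=0$, the step claims of $x$ give the first two assertions. The link claim of $x$ then concerns a header and a filler on $S$, so it is true. This is the third assertion.

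Assume \eqref{eq:inv} up to $i$. The word that $y_i$ spells along $p$ does follow $y_i$. Since no $W(\sigma)$ is a prefix of another, the role of $y_i$ is $[\sigma_i,\tau]$ for some $\tau$. Its list $q$ begins with $n(y_i)=s(y_{j_i})$. Hence $y_{j_i}$ is followed by $W(\tau)$, which gives $\tau=\sigma_{j_i}$.

The claims along $p$ now show that $p_{\sigma_i+1}=y_{i+1}$ is a header followed by $W(\sigma_{i+1})$. The claims along $q$ show that $q_{\tau+2}=s(y_{j_i+1})$. So the link claim of $y_i$ is $(y_{i+1},s(y_{j_{i+1}}))$. Its second entry is a filler on $S$, because $j_{i+1}\le i+1$ and every $W(\sigma)$ begins with $1$. The claim is therefore true, which completes the induction.

It follows that $s^m(x)$ has weight $1$ or $2$ for every $m\ge1$. But $x$ lies on a cycle and has weight $0$. This is a contradiction.
\end{proof}

\begin{theorem}[Undecidability]\label{thm:main}
Fix $k\ge24$. Given the truth tables of finitely many connectives on $k$ values, it is $\Pi^0_1$-complete to decide whether the scheme is coherent, or equivalently, whether its atomless formulas have a valuation.
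\end{theorem}
\begin{proof}
A paradox is a finite object that can be checked, so coherence is in $\Pi^0_1$. From a recurrence we compute its roles, their rules $R$, and the tables of the connectives $f_R$ on $24$ values. If the recurrence halts, the scheme is incoherent by Lemmas~\ref{lem:sound} and~\ref{lem:games}. If it does not halt, the scheme is coherent by Lemmas~\ref{lem:complete}, \ref{lem:exposed} and~\ref{lem:games}. Lemma~\ref{lem:halt} gives hardness, and Lemma~\ref{lem:pad} extends it to larger $k$.
\end{proof}

The paradox obtained from Lemma~\ref{lem:sound} contains no constants. Its unfolding therefore contains no cut-offs, and the existence of a valuation remains undecidable if cut-offs are removed from the language.

\section{Analysis}

\subsection{How large must a paradox be?}

\begin{corollary}
Fix $k\ge24$, and consider $k$-valued schemes with finitely many connectives.
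\begin{enumerate}
\item No computable function of the truth tables bounds the size of the smallest paradox of every incoherent scheme.
\item For every consistent, recursively axiomatised extension of Peano arithmetic, there is a coherent scheme whose coherence it does not prove.
\end{enumerate}
\end{corollary}
\begin{proof}
For each $n$, the $n$-ary polynomials form a finite set that can be computed. So the existence of a paradox of size at most $n$ is decidable, and a computable bound would contradict Theorem~\ref{thm:main}.

A theory as in (2) proves every true $\Sigma^0_1$ sentence. By consistency, the schemes that it proves coherent are coherent. They form a recursively enumerable set, whereas the coherent schemes do not.
\end{proof}

In particular, no effective list of fixed-point theorems, each with a decidable hypothesis on the connectives, covers all coherent schemes.

\subsection{Maximal schemes}

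The union of a chain of coherent schemes on $A$ is coherent, since a paradox uses finitely many connectives. So every coherent scheme extends to a maximal one. One may try to classify coherent schemes by listing the maximal ones, as \cite{MF} does for three values.

\begin{theorem}[Maximal schemes]
On at most four values, there are finitely many maximal coherent schemes. On $k\ge24$ values, there are $2^{\aleph_0}$.
\end{theorem}
\begin{proof}
Take a coherent scheme on at most four values, with monoid $M$. Consider all operations $f$ such that $t\mapsto f(m_1(t),\dots,m_r(t))$ belongs to $M$ whenever $m_1,\dots,m_r\in M$. They include the given connectives, and they form a scheme whose monoid is again $M$. It is coherent by Theorem~\ref{thm:four}. So a maximal coherent scheme is determined by $M$, for which there are finitely many possibilities.

For $24$ values, put $V_i=1\,1\,2\,(1\,2)^i\,1\,1\,1$ for $i\ge0$. Let $P_i$ be the starter that spells $1\,2\,V_i$, and let $Q_i$ be the header that spells $V_i$. Take also three basic roles: the filler, a header that spells $1\,2$, and a header that spells $1\,1\,1$. All these words are spelled along $p$, and there are no other claims. None of the words spelled by headers is a prefix of another.

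Consider a cycle consisting of $P_i$ followed by players with weights $1\,2\,V_i$. Give its first header the role $Q_i$, and its other headers the appropriate basic roles. With $p_m=s^m(x)$ for every player $x$, all claims are true. So $P_i$, $Q_i$ and the basic roles give an incoherent scheme.

On the other hand, suppose that an odd cycle without an exposed claim contains a player $x$ with role $P_i$. As in Lemma~\ref{lem:complete}, $s^2(x)$ is a header followed by $V_i$, and so its role must be $Q_i$. By Lemmas~\ref{lem:exposed} and~\ref{lem:games}, we therefore obtain a coherent scheme by taking the basic roles and exactly one of $P_i,Q_i$ for each $i$.

No two of these $2^{\aleph_0}$ schemes have a common coherent extension. Lemma~\ref{lem:pad} transfers this to every $k\ge24$. There cannot be more than $2^{\aleph_0}$ schemes, since there are only countably many operations.
\end{proof}

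\section{Conclusion}

A finite-valued language without atoms has a compositional semantics exactly when its scheme has the fixed-point property. The absence of a liar characterises that property up to four values and no further. From twenty-four values on, the property is undecidable. I close with connections to earlier work and with what remains open.

\subsection{Connection to theories of truth}
The fixed-point theorems of Kripke \cite{Kri} and of Martin and Woodruff \cite{MW}, and Visser's four-valued treatment \cite{V84}, use monotonicity. Gupta and Martin \cite{GM} showed that some non-monotone connectives can also be admitted. The general problem is from \cite{GB}, and stipulations are due to Visser \cite{V89}.

The closest earlier work is that of Mart\'inez-Fern\'andez \cite{MF}. The formulation through sets of operations containing the constants is his, and so is the solution for up to three values. The new part of Theorem~\ref{thm:four} is the case of four. Non-well-founded formulas have also been studied by Basaldella \cite{Bas}, who gives them an interactive semantics in place of a Tarskian one.

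\subsection{Connection to fixed points and local checking}
Lemma~\ref{lem:elim} adapts Beki\'c's elimination of variables \cite{Bek}, with the starting points left as parameters. Roddy proved that a product of two finite ordered sets with the fixed-point property has that property \cite{Rod}. Hence, for the scheme of all monotone operations on a finite ordered set, the absence of a liar implies coherence. Theorem~\ref{thm:five} shows that this does not extend to arbitrary schemes.

The parity obstruction in Section 4 is of the kind introduced by Tseitin \cite{Tse}. Recording a computation in a locally checked labelling goes back at least to Naor and Stockmeyer \cite{NS}. The additional difficulty here is that the author of a stipulation may wire the connectives in any way and may insert constants anywhere. Lemmas~\ref{lem:games} and~\ref{lem:exposed} handle all such uses with a fixed set of values.

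\subsection{Prospects}
I have not determined whether coherence is decidable for any $k$ with $5\le k\le23$, and I do not expect $24$ to be the least undecidable case. Quantifiers have not been treated, so Theorem~\ref{thm:four} makes no assertion about first-order languages with a truth predicate. Finally, the valuations of Proposition~\ref{prop:equiv} come from compactness. It would be good to know which coherent schemes have a definable valuation, for instance a Borel one.

\end{document}
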